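# Accelerated Greedy Coordinate Descent Can Run Forever on Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated primal-dual greedy coordinate descent (APDGCD) algorithm of Guo, Ho and Jordan was the best-performing optimal transport (OT) solver in their experiments, but it came without a convergence proof. We show that it need not terminate. For every large $n$, we construct an OT problem with $n$ atoms, costs in $[0,1]$ and accuracy $\varepsilon=\widetilde\Theta(n^{-2/3})$ on which the marginal error of APDGCD is $\Omega(\sqrt\varepsilon)$ at every iteration. The dual objective has the assumed smoothness along the whole trajectory, and such instances exist even if the step size is divided by any factor $o(n/\log n)$. We then show that the underlying accelerated greedy coordinate descent method can diverge exponentially on a strongly convex quadratic, with the exact coordinate step or any fixed fraction of it. In contrast, its continuous-time model converges at an accelerated rate on every convex quadratic that has a minimizer.

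## 1 Introduction

Entropic regularization (Cuturi, 2013) reduces OT between two measures with $n$ atoms to an unconstrained dual problem in $2n$ variables. Two ideas have proved useful for this dual. The first is greedy selection: the Greenkhorn algorithm corrects the most violated marginal and needs $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ operations (Altschuler et al., 2017; Lin et al., 2019). The second is momentum, which improves the dependence on the accuracy to $1/\varepsilon$ (Dvurechensky et al., 2018).

Guo et al. (2020) combined the two. They stated a bound of $\widetilde{\mathcal O}(n^{5/2}/\varepsilon)$ for an accelerated randomized coordinate method. Replacing the random coordinate by the greedy one gave APDGCD, which did better in their experiments. We ask whether APDGCD always stops.

The closest earlier work is by Lu et al. (2018), who introduced the same dual iteration under the name AGCD. They found it very effective on least squares and logistic regression, and explained why the usual Lyapunov argument does not apply. They proved an $\mathcal O(1/k^2)$ rate under a condition on the trajectory, which they expected some functions to violate. Their provable alternative drives the momentum with a separate random coordinate, as does that of Locatello et al. (2018). Guminov et al. (2021) use the full gradient for this purpose. Non-convergence is known for another non-Euclidean momentum method on nonsmooth functions (Parshakova et al., 2026). We know of no earlier example in which AGCD or APDGCD fails to converge.

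The exponential OT dual also has unbounded curvature, which Podlipnova et al. (2026) handle for randomized accelerated methods. That difficulty plays no part in our examples.

**Our contributions.**

1. We construct OT problems on which APDGCD, with its prescribed initialization, parameters and stopping rule, never terminates (Theorem 3.4). Its dual iterates oscillate forever in a region where the step size is valid.
2. We prove that AGCD diverges exponentially on some strongly convex quadratics, from an open set of starting points (Theorem 4.2). No constant reduction of the step size makes the method safe.
3. We give a Lyapunov function for the continuous-time model of AGCD on quadratics (Proposition 4.1). Thus this model cannot detect the divergence.

**Organization.** Section 2 recalls the algorithm. Section 3 treats OT, Section 4 treats quadratics, and Section 5 discusses limitations. The longer proofs are in Appendix A.

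**Notation.** We write $\Delta^n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector and $t_+=\max\{t,0\}$. For a vector $g$, $\mathrm{top}(g)$ denotes $g_ie_i$ for any $i$ that maximizes $|g_i|$. All results hold for every way of breaking ties.

## 2 Problem Setup

### 2.1 Entropic Regularized OT and Its Dual

Given $C\in\mathbb R_+^{n\times n}$, $r,l\in\Delta^n$ and $\varepsilon>0$, the scheme of Guo et al. (2020) sets
$$\eta=\frac{\varepsilon}{4\log n},\qquad \varepsilon'=\frac{\varepsilon}{8\|C\|_\infty},\qquad b=\Big(1-\frac{\varepsilon'}8\Big)(r,l)+\frac{\varepsilon'}{8n}\mathbf 1. \tag{1}$$
For $\lambda=(\alpha,\beta)\in\mathbb R^{2n}$, the associated plan and the dual objective are
$$X_{ij}(\lambda)=e^{(\alpha_i+\beta_j-C_{ij})/\eta-1},\qquad \varphi(\lambda)=\eta\sum_{i,j}X_{ij}(\lambda)-\langle b,\lambda\rangle .$$
Writing $AX=(X\mathbf 1,X^\top\mathbf 1)$, we have $\nabla\varphi(\lambda)=AX(\lambda)-b$.

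### 2.2 Accelerated Greedy Coordinate Descent

Let $\theta_0=1$ and $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$. Then $\frac1{k+1}\le\theta_k\le\frac2{k+2}$ and $k\theta_k\to2$. For $f:\mathbb R^N\to\mathbb R$ and $\lambda^0=z^0$, AGCD is the iteration
$$\begin{aligned}
y^k&=(1-\theta_k)\lambda^k+\theta_kz^k, & G^k&=\mathrm{top}(\nabla f(y^k)),\\
\lambda^{k+1}&=y^k-G^k/L, & z^{k+1}&=z^k-G^k/(NL\theta_k).
\end{aligned}\tag{2}$$
APDGCD runs (2) with $f=\varphi$, $N=2n$, $\lambda^0=0$ and $L=4/\eta$. Its pseudo-code displays only the selected coordinate of $\lambda^{k+1}$. We take the others from $y^k$, as the proof of Lemma 3.1 of Guo et al. does. The algorithm stops when
$$\|A\bar X^k-b\|_1\le\frac{\varepsilon'}2,\qquad\text{where}\quad \bar X^k=\frac{\sum_{j\le k}X(y^j)/\theta_j}{\sum_{j\le k}1/\theta_j}.$$

In terms of the velocity $v^k=y^k-\lambda^k$, iteration (2) reads
$$v^{k+1}=m_kv^k-a_kG^k/L,\qquad y^{k+1}=y^k+v^{k+1}-G^k/L, \tag{3}$$
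where $m_k=(1-\theta_k)\sqrt{1-\theta_{k+1}}$ and $a_k=(\frac1N-\theta_k)\sqrt{1-\theta_{k+1}}$. Note that $k(1-m_k)\to3$, and that $0\le a_k\le1/N$ for $k\ge2N$.

## 3 Non-Termination of APDGCD

We build an instance on which only three dual variables ever move. As $n$ grows, they behave like particles with inelastic collisions. A collision occurs each time the particles pass the optimum. Absorbing it takes up nearly all the greedy steps, so the restoring force starts late, and this delay feeds the oscillation.

### 3.1 The Instance

We allow $L=L_n/\eta$ for any sequence with $1\le L_n=o(n/\log n)$. Set
$$\delta=\Big(\frac{L_n\log n}{n}\Big)^{1/3},\qquad \sigma=\frac{\delta^2}{2\log n},\qquad h=\frac{\delta}{L_n}.$$
All three tend to zero, and $\sigma h=1/N$. Two large constants $D$ and $R$ will be fixed later, in that order.

For $U=(U_0,U_1,U_2)$, define
$$\ell_1=U_0+U_1,\quad \ell_2=U_0+U_2,\quad \ell_3=U_1,\quad \ell_4=U_0-D,\quad \ell_5=U_2-2D,$$
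and let $x_e(U)=c_e\exp(\ell_e(U)/\sigma)$ with $(c_1,\dots,c_5)=(4,10,9,1,1)$.

Single out one *active* row, labelled $0$, and two active columns, labelled $1$ and $2$. Let $\mathsf X(U)$ be the $n\times n$ matrix with the following entries.

| | column 1 | column 2 | each other column |
|---|---|---|---|
| row 0 | $\delta x_1$ | $\delta x_2$ | $\delta x_4/(n-2)$ |
| each other row | $\delta x_3/(n-1)$ | $\delta x_5/(n-1)$ | a constant |

The constant is chosen so that $\mathsf X(0)$ has total mass one. Put
$$U^{\rm in}=(-R,-D-1,-D-1),\qquad C_{ij}=-\eta\big(1+\log\mathsf X_{ij}(U^{\rm in})\big),\qquad b=A\mathsf X(0),$$
and choose $\eta$ so that $\|C\|_\infty=1$.

For large $n$ we have $C\ge0$ and $\eta=\Theta(\sigma)$, so $\varepsilon:=4\eta\log n=\Theta(\delta^2)$. Every entry of $b$ is at least $1/(2n)$. Hence (1) holds for some $r,l\in\Delta^n$.

If $\lambda$ vanishes outside the active coordinates, then $X(\lambda)=\mathsf X(U)$ with $U=U^{\rm in}+\sigma\lambda/\eta$. In particular, $U=0$ is optimal. Write $x^*=x(0)$. The active part of $\nabla\varphi$ is $\delta g$, where
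$$g=d(x)-d(x^*),\qquad d(x)=\sum_ex_e\nabla\ell_e=(x_1+x_2+x_4,\ x_1+x_3,\ x_2+x_5).$$
As $n\to\infty$, we have $d(x^*)\to\bar d:=(14,13,10)$.

**Lemma 3.1.** *For large $n$, APDGCD changes only the active coordinates.*

*Proof.* Suppose that the inactive coordinates are zero. Merge them into one vertex with potential $0$, and give the active vertices the potentials $U_0,-U_1,-U_2$. Regard $x_e-x_e^*$ as a flow from the row end to the column end of edge $e$. This flow runs from higher to lower potential, and its net value at active vertex $i$ is $\pm g_i$.

If $x_e\ne x_e^*$, cut the graph at a generic level between the potentials of the ends of $e$. All flow crosses the cut in the same direction, and one side contains only active vertices. Thus $|x_e-x_e^*|\le\|g\|_1$.

Every inactive partial derivative is therefore at most $6\delta\|g\|_\infty/(n-2)$ in absolute value. So either an active coordinate is selected or the whole gradient is zero. The claim follows by induction. ∎

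Let $U^k=U^{\rm in}+\sigma y^k/\eta$ and $V^k=v^k/(\eta h)$. Let $x^k$ and $g^k$ be the values of $x$ and $g$ at $U^k$, and let $M^k=\sum_ex_e^k$. By (3),
$$S^k=\mathrm{top}(g^k),\qquad V^{k+1}=m_kV^k-a_kS^k,\qquad U^{k+1}=U^k+\frac{V^{k+1}-S^k}{N}. \tag{4}$$
The constant $R$ enters (4) only through the initial condition.

### 3.2 The Limit System

For $t_0\in[2,\infty]$, let $\vartheta(t)=1/(t_0+t)$. A *solution of the limit system* consists of Lipschitz functions $U,V$ and bounded measurable functions $x,S$ such that, with $g=d(x)-\bar d$, almost everywhere
$$\dot U=V-S,\qquad \dot V=-3\vartheta V-(1-2\vartheta)S, \tag{5}$$
$$\ell_e(U)\le0,\qquad x_e\ge0,\qquad x_e\,\ell_e(U)=0, \tag{6}$$
$$H:=\|g\|_\infty=\|S\|_1,\qquad S_i\ne0\ \Longrightarrow\ g_i=H\operatorname{sign}(S_i). \tag{7}$$
We call the system *undamped* if $t_0=\infty$, so that $\vartheta=0$.

**Lemma 3.2.** *Fix $T,B>0$. Consider trajectories of (4) for which $M^{k_0}$, $\|U^{k_0}\|_\infty$ and $\|V^{k_0}\|_\infty$ are at most $B$ at some $k_0\ge2N$. View them as step functions of $t=(k-k_0)/N\in[0,T]$.*

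*(a) For large $n$, the functions $M,U,V$ are bounded by a constant depending only on $T$ and $B$.*

*(b) Any sequence of such trajectories with $n\to\infty$ and $k_0/N\to t_0$ has a subsequence converging to a solution of the limit system. The convergence is uniform for $(U,V)$ and weak in $L^2$ for $(x,S)$.*

The proof, in Appendix A.1, uses the energy-dissipation method for limits of gradient flows (Sandier and Serfaty, 2004). The idea of proving instability through such a limit comes from queueing theory (Dai, 1996).

Next, define the compact set
$$\mathcal K=\big\{(U,V):\ U_0=D,\ \ 14\le V_0\le D,\ \ V_j\le0\ \text{ and }\ -2D\le U_j\le-D-1-|V_j|\ \text{ for } j=1,2\big\}.$$

**Lemma 3.3.** *For every sufficiently large $D$, there is $T_D$ with the following property. Every undamped solution on $[0,T_D]$ that starts within $\ell_\infty$-distance $1/3$ of $\mathcal K$ lies in $\mathcal K$ throughout some unit interval contained in $[1,T_D]$.*

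The proof, in Appendix A.2, follows the solution through one oscillation. Because a whole neighborhood of $\mathcal K$ returns to $\mathcal K$, discretization errors do not accumulate from one oscillation to the next.

### 3.3 Main Result

**Theorem 3.4.** *Let $1\le L_n=o(n/\log n)$. There is $c>0$ such that, for every sufficiently large $n$, there are $C\in\mathbb R_+^{n\times n}$ with $\|C\|_\infty=1$, marginals $r,l\in\Delta^n$, and $\varepsilon=\Theta\big((L_n\log n/n)^{2/3}\big)$ for which APDGCD with $L=L_n/\eta$ satisfies the following.*

1. *$\|A\bar X^k-b\|_1\ge c\sqrt\varepsilon>\varepsilon'$ for every $k\ge0$. In particular, the algorithm never stops.*
2. *$\varphi(y^k)-\min\varphi\ge c\sqrt\varepsilon$ for infinitely many $k$.*
3. *All $y^k$, all $\lambda^k$ and all minimizers of $\varphi$ lie in one convex set on which $\nabla^2\varphi\preceq LI$.*

The proof is in Appendix A.3. The choice $L_n=4$ is the algorithm of Guo et al. (2020). By part 3, every step satisfies their descent inequality $\varphi(\lambda^{k+1})\le\varphi(y^k)-\|\nabla\varphi(y^k)\|_\infty^2/(2L)$.

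## 4 Accelerated Greedy Coordinate Descent on Quadratics

The construction above relies on the exponentials in $\varphi$, so one might hope that AGCD is at least safe on quadratics. The continuous-time model supports this hope. With $t=k/\sqrt{NL}$ and $L\to\infty$, iteration (3) formally becomes
$$\ddot y+\frac3t\dot y+S=0,\qquad S\in\partial\big(\tfrac12\|\cdot\|_\infty^2\big)(\nabla f(y)),\qquad \dot y(0)=0. \tag{8}$$

**Proposition 4.1.** *Let $f$ be a convex quadratic with minimum $f^*$. Every solution of (8) with locally Lipschitz $\dot y$ satisfies*
$$\|\nabla f(y(t))\|_\infty^2\le\frac{8\,(f(y(0))-f^*)}{t^2}.$$

*Proof.* Put $g=\nabla f(y)$, $H=\|g\|_\infty$ and $z=y+\frac t2\dot y$. Then $\dot z=-\frac t2S$, and $\nabla f(z)=g+\frac t2\dot g$ because $\nabla f$ is affine. Almost everywhere, $\langle S,g\rangle=H^2$ and $\langle S,\dot g\rangle=\frac{d}{dt}\frac{H^2}2$. Hence
$$\frac d{dt}\Big[\frac{t^2}2H^2+4\big(f(z)-f^*\big)\Big]=-tH^2\le0 .\qquad∎$$

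This is the Lyapunov function of Su et al. (2016), applied to $\frac12\|\nabla f\|_\infty^2$ in the metric of the Hessian of $f$. The guarantee does not carry over to the algorithm.

**Theorem 4.2.** *For every $\gamma\in(0,1]$ and every sufficiently large multiple $N$ of $3$, there is a strongly convex quadratic $f$ on $\mathbb R^N$ whose Hessian has unit diagonal, with the following property. From a nonempty open set of starting points, AGCD with $L=1/\gamma$ satisfies $f(\lambda^k)-f^*\ge c\rho^k$ for all large $k$, where $c>0$ and $\rho>1$.*

For $\gamma=1$, this is the method of Lu et al. (2018) with the exact coordinate Lipschitz constants. Their randomized and semi-greedy methods converge at rate $\mathcal O(N^2/k^2)$ on the same function.

The proof is in Appendix A.4. It simulates three complex coordinates with many real ones. The greedy rule locks into a cyclic order, which rotates the average force by a fixed angle. Such circulatory forces are a classical source of instability in weakly damped systems (Krechetnikov and Marsden, 2007).

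## 5 Discussion

APDGCD has no worst-case complexity bound, and AGCD has no general convergence guarantee even on strongly convex quadratics. A guarantee therefore needs either further assumptions or a change to the algorithm, such as the separate momentum coordinate of Lu et al. (2018) and Locatello et al. (2018).

Our proofs use compactness and give no explicit dimension at which failure begins. They do not contradict the good behavior reported on image data. They also concern the schedule $\theta_k$ without restarts. It remains open whether APDGCD can fail for squared Euclidean costs, and whether restarts give it a useful bound.

## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 3.2

**Part (a).** Let $H^k=\|g^k\|_\infty$. The entries of $d(x^k)$ lie in $[0,M^k]$ and sum to at least $M^k$. Those of $d(x^*)$ lie in $[0,15]$. Hence $M^k/3-15\le H^k\le M^k+15$.

While $M^k$ and $V^{k+1}$ are bounded, Taylor expansion gives
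$$M^{k+1}-M^k=h\,\langle d(x^k),V^{k+1}-S^k\rangle+\mathcal O(h^2). \tag{9}$$
The inner product is at most $3M^k\|V^{k+1}\|_\infty-(H^k)^2+15H^k$. This is at most $-1$ when $M^k\ge c_0(1+\|V^{k+1}\|_\infty)$, for an absolute constant $c_0\ge1$.

Let $B_k=(1+B)\big(1+\frac{2c_0+15}N\big)^{k-k_0}$, which is bounded on our time interval. We show by induction that $1+\|V^k\|_\infty\le B_k$ and $M^k\le2c_0B_k$. The first bound propagates because $\|V^{k+1}\|_\infty\le\|V^k\|_\infty+H^k/N$. For the second, if $M^k\ge c_0B_{k+1}$, then $M^{k+1}\le M^k$ by (9). Otherwise $M^{k+1}\le c_0B_{k+1}+\mathcal O(h)\le 2c_0B_{k+1}$. The bound on $U$ now follows from (4).

**Part (b).** By (a), the increments of $U$ and $V$ are $\mathcal O(1/N)$, and $x$ and $S$ are bounded. So a convergent subsequence exists.

Equation (5) follows from (4), since $N(1-m_k)\to3\vartheta$ and $Na_k\to1-2\vartheta$ uniformly. Boundedness of $x_e^k$ gives $\ell_e(U)\le0$. Moreover, $x_e^k\to0$ locally uniformly where $\ell_e(U)<0$. This proves (6).

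The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Therefore (6) implies
$$\langle d(x),V-S\rangle=\sum_ex_e\,\tfrac d{dt}\ell_e(U)=0\quad\text{a.e.}$$
Multiply (9) by $\sigma$ and sum over $k$. The left side is $\mathcal O(\sigma)$, and the errors total $\mathcal O(h)$. Since $\langle d(x^k),S^k\rangle=(H^k)^2+\langle d(x^*),S^k\rangle$, we obtain
$$\frac1N\sum_k(H^k)^2\ \longrightarrow\ \int_0^T\big(\langle d(x),V\rangle-\langle\bar d,S\rangle\big)\,dt=\int_0^T\langle g,S\rangle\,dt .$$
Also $(H^k)^2=\frac12\|g^k\|_\infty^2+\frac12\|S^k\|_1^2$. Weak lower semicontinuity now gives
$$\int_0^T\Big(\tfrac12\|g\|_\infty^2+\tfrac12\|S\|_1^2-\langle g,S\rangle\Big)dt\le0.$$
The integrand is nonnegative, and it vanishes exactly when (7) holds. ∎

### A.2 Proof of Lemma 3.3

Statements about $S$, $x$ and derivatives are meant almost everywhere. Implied constants are absolute. We call constraints 1 and 2 the *contacts* and constraint 4 the *ceiling*. Put $P_j=V_0+V_j$ and $W=\sqrt{2D}$.

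**Signs.** Conditions (6) and (7) have three consequences.

- If $S_i<0$, then $H=-g_i\le\bar d_i$. In particular, $S_i\ge-14$ always.
- If all constraints involving $U_i$ are slack, then $g_i=-\bar d_i$, so $S_i\le0$ and $H\ge\bar d_i$.
- If the ceiling and at least one contact are slack, then $S_0\le0$. Indeed, for some $j\in\{1,2\}$ we have $g_0=x_j-14<g_j\le H$.

**Sticking.** Let $\ell$ be affine, with $\ell(U)\le0$ on a time interval, and put $P=\langle\nabla\ell,V\rangle$. Suppose that $\ell(U)=0$ and $P\ge0$ initially, and that $\langle\nabla\ell,S\rangle\le0$ wherever $\ell(U)<0$. Then, throughout the interval,
$$\ell(U)=0,\qquad \langle\nabla\ell,S\rangle=P,\qquad \dot P=-(1+\vartheta)P .$$
To see this, note that the last two identities hold where $\ell(U)=0$, while $\dot P\ge-3\vartheta P$ elsewhere. So $P$ stays nonnegative. Hence $\frac d{dt}\ell(U)\ge0$ wherever $\ell(U)<0$, and $\ell(U)$ cannot become negative.

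For the rest of this proof, $\vartheta=0$.

**Motion with both contacts tight.** Suppose that both contacts are tight at time $0$, with $P_1,P_2\ge0$, and that $0<U_0<D$ afterwards. Constraints 3, 4 and 5 are then slack, and both contacts stick. Thus
$$S_j=P_j-S_0,\qquad \dot P_j=-P_j,\qquad g_0-g_1-g_2=9 .$$
Let $P_-\le P_+$ be the ordered values of $P_1,P_2$, and put $F=S_0-P_-$.

- If $F<0$, then $g_1=g_2=H$, so $g_0>H$, which is impossible. Hence $F\ge0$. This argument also applies at the ceiling, where $9$ is replaced by $9+x_4$.
- If $F>0$, then $g_0=H$ and one column has $g_j=-H$. The other has $g_j=2H-9$, so $H\le9$. Since $H\ge\max\{F,P_+\}$, we get $F\le9$ always, and $F=0$ when $P_+>9$.
- Suppose $P_+<3/2$. We have $H\ge3$, whereas $S_0\le P_+$ would give $H\le2P_+$. So $S_0>P_+$ and $g=(H,-H,-H)$. Then $3=H=3S_0-P_1-P_2$, and $F=1+\mathcal O(P_+)$.

Let $\tau=(\log(P_+(0)/9))_+$. We have shown that $F=0$ before time $\tau$, and that $F=1+\mathcal O(e^{\tau-t})$ afterwards. The quantity $Q=V_0-P_-$ satisfies $\dot Q=-F$ and $\dot U_0=Q-F$. Consequently,
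$$Q(t)=Q(0)-(t-\tau)_++\mathcal O(1),\qquad Q-9\le\dot U_0\le Q. \tag{10}$$

We now follow the solution through five stages, measuring time from the start of each.

**Stage 1: the columns reach the row.** Initially $U_0\ge D-\frac13$, $V_0\ge13$, $V_j\le\frac13$ and $U_j+|V_j|\le-D-\frac13$. Until the row reaches the ceiling, $S=(-14,0,0)$. So it gets there while both $U_j<-D$. It then sticks, with $V_0>0$, until the first time both contacts are tight. That time ends the stage.

While $U_j<-D$, the velocity $V_j$ is nondecreasing and $\frac d{dt}(U_j-V_j)=V_j$. Since $U_j-V_j<-D$ initially, column $j$ can reach $-D$ only with $V_j>0$. It then sticks at $-D$ for the rest of the stage.

Column 2 accelerates only when $H=10$. This requires column 1 to have arrived and $V_1=S_1\le10$. Hence either $V_2\le\frac13$ or $V_1\le10$ at the end of the stage.

To bound the duration, note that $H\ge10$ while a column is in flight. The contributions of stuck coordinates to $H=\|S\|_1$ decay exponentially. So, after time $\mathcal O(\log D)$, column 1 accelerates at rate at least $9$ until it arrives. It arrives within time $\mathcal O(D)$, with speed $\mathcal O(D)$. Column 2 is then at distance $\mathcal O(D^2)$, and by the same argument it arrives within a further $\mathcal O(D)$. The stage ends with
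$$U=(D,-D,-D),\qquad 0<V_i=\mathcal O(D)\ \text{ for all } i,\qquad \min\{V_1,V_2\}\le10 .$$

**Stage 2: the fall.** For a short time all $V_i$ remain positive. During this time, a slack contact $j$ would have $\dot U_j>0$ and $\dot U_0\ge0$, whether or not the row is at the ceiling. So both contacts stay tight, and $\dot U_0\le Q=-\min\{V_1,V_2\}<0$.

The row therefore leaves the ceiling. It keeps descending, because $Q$ is nonincreasing. Apply (10) with $Q(0)=\mathcal O(1)$ and $\tau=\mathcal O(\log D)$. The row reaches $U_0=0$ at time $\tau+W+\mathcal O(1)$, with
$$V_0=-W+\mathcal O(1),\qquad V_1=W+\mathcal O(1),\qquad 0\le P_2\le1 .$$

**Stage 3: the overshoot.** Since $\dot U_0\le V_0+14<0$, the coordinate $U_0$ becomes negative. While $-2D<U_0<0$, constraints 1, 4 and 5 are slack, and constraints 2 and 3 stick. Hence $S_0\le0$, $S_1=V_1$ and $S_2=P_2-S_0$.

With $E=V_1+P_2=E(0)e^{-t}$, we get $H=E+2|S_0|$. Also $g_2-g_0=4$, so $H\ge2$, with equality if $S_0<0$. It follows that
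$$S_0=-(1-E/2)_+ .$$
The restoring force is thus delayed by $\tau=\log(E(0)/2)=\log W+\mathcal O(1)$. Integrating,
$$V_0=-W+(t-\tau)_++\mathcal O(1),\qquad U_0=-Wt+\tfrac12(t-\tau)_+^2+\mathcal O(t).$$
The minimum of $U_0$ is $-D-o(D)>-2D$. The row returns to $0$ at time $\tau+2W+\log W+\mathcal O(1)$, with
$$V_0=W+\log W+\mathcal O(1),\qquad V_1,P_2\in[0,1].$$
So it has gained speed.

**Stage 4: the rise.** Contact 2 sticks as long as constraints 4 and 5 are slack. If $S_0>P_2$, then $S_2<0$ and $H\le10$. Thus $S_0\le10$ in every case, and $U_0$ becomes positive.

Now (10) applies with $Q(0)=W+\log W+\mathcal O(1)$ and $\tau=\log W+\mathcal O(1)$. Up to time $\tau+W$, and until the ceiling is hit, $\dot U_0\ge\log W-\mathcal O(1)>0$. For $t\ge\tau$ in this range,
$$U_0+\tfrac12Q^2=D+2W\log W+\mathcal O(W).$$
At time $\tau+W$ we would have $Q=\mathcal O(\log W)$, and hence $U_0>D$. So the row hits the ceiling earlier. At that moment $V_0=w:=(2+o(1))\sqrt{W\log W}$ and $P_1,P_2\in[0,1]$.

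**Stage 5: the return to $\mathcal K$.** Since $\dot U_j\le V_j+14<0$, both contacts open at once. The row sticks to the ceiling, with $V_0=we^{-t}$. For $t\le3$ we have $H\ge V_0\ge14$, so $S_1=S_2=0$. Hence $V_j=-w+\mathcal O(1)$ is constant and $U_j=-D+tV_j$.

For large $D$, the state lies in $\mathcal K$ for all $t\in[2,3]$. The five stages last $\mathcal O(D)$ in total. ∎

### A.3 Proof of Theorem 3.4

Fix $D\ge70$ as in Lemma 3.3. While a solution of the limit system stays in $\mathcal K$, only the ceiling is tight and $S=(V_0,0,0)$. Therefore
$$28\le x_4=\sum_ex_e=14+V_0<2D. \tag{11}$$
Call an index $k$ *good* if $M^k\le2D$ and $(U^k,V^k)$ is within $1/3$ of $\mathcal K$.

**Good indices recur.** We claim that there are $t_*\ge2$ and $n_*$, independent of $R$, with the following property. If $n\ge n_*$ and $k\ge t_*N$ is good, then there is a good $k'\in[k+N,k+T_DN]$ with
$$\sum_{k\le j<k'}x_4^j\ge N. \tag{12}$$

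Otherwise there are counterexamples with $n\to\infty$ and $k/N\to\infty$. By Lemmas 3.2 and 3.3, a subsequence converges to a solution that stays in $\mathcal K$ for a unit interval. By (11) and weak convergence, the second half of this interval eventually contains an index $k'$ with $M^{k'}\le2D$. This index is good by uniform convergence. The first half of the interval gives (12), a contradiction.

**The first good index.** Let $R\ge120$. While $U_0^k\le0$ and the columns have not moved, $g^k=-\bar d+o(1)$, so the row is selected. We have $m_k\le1-\theta_k$ and $|a_k|\le\theta_k+1/N$. Induction then gives, for $k\le2N$,
$$|V_0^k|\le15(1+k/N),\qquad |U_0^k+R|\le120 .$$

Apply Lemma 3.2 from $k_0=2N$, and now measure time by $t=k/N$. In any limit, $S=(-14,0,0)$ until the row reaches the ceiling. During this period $\frac d{dt}(t^3V_0)=14(t^3-2t^2)$, so $V_0=\frac72t+\mathcal O(1)$. The row therefore arrives at a time of order $\sqrt{R+D}$.

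Fix $R$ so large that this time exceeds $t_*$ and the arrival speed exceeds $70$. The row then sticks, with $\dot V_0=-(1+1/t)V_0$. The columns remain at rest while $V_0\ge14$. The decay of $V_0$ from $70$ to $14$ takes at least $\frac23\log5>1$ units of time, and the state lies in $\mathcal K$ throughout this decay. All of this happens before some time $T_R$ that depends only on $R$ and $D$.

The same subsequence argument now gives, for all large $n$, a good index $k_1\in[t_*N,T_RN]$ such that
$$\sum_{2N\le j<k_1}x_4^j\ge N,\qquad g_2^k\le-9\ \text{ for all }k\le k_1 .$$
The second property holds because $\ell_2$ and $\ell_5$ are at most $-1+o(1)$ up to that index. The claim then supplies good indices $k_1<k_2<\cdots$, with (12) holding for each consecutive pair.

**Part 1.** The vector $A\bar X^k-b$ is a weighted average of the gradients $\nabla\varphi(y^j)$, $j\le k$. For $k\le k_1$, its entry at column 2 is at most $-9\delta$.

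Now let $k_i\le k<k_{i+1}$. The entries at the inactive columns sum to $\delta(\bar x_4-e^{-D/\sigma})$, where $\bar x_4$ is the weighted average of the $x_4^j$. Since $1/\theta_j\ge j/2$ and $k_{p-1}\ge pN$,
$$\sum_{j\le k}\frac{x_4^j}{\theta_j}\ge\sum_{p=1}^i\frac{pN^2}2\ge\frac{i^2N^2}4,\qquad \sum_{j\le k}\frac1{\theta_j}\le(k+1)^2\le i^2N^2(T_R+T_D)^2 .$$
So $\bar x_4$ is bounded below by a positive constant. Thus $\|A\bar X^k-b\|_1=\Omega(\delta)=\Omega(\sqrt\varepsilon)$ for all $k$. For large $n$ this exceeds $\varepsilon'=\varepsilon/8$.

**Part 2.** At a good index, $\langle d(x^*),U^k\rangle\le-9D$. Hence
$$\varphi(y^k)-\min\varphi=\eta\delta\Big(M^k-\sum_ex_e^*-\frac{\langle d(x^*),U^k\rangle}{\sigma}\Big)=\Omega(\delta).$$

**Part 3.** Apply Lemma 3.2(a) from each $k_i$, $i\ge0$. Together with the estimates for $k\le2N$, this bounds $M^k$ uniformly in $k$ and $n$. Moreover, $\|\lambda^{k+1}-y^k\|_\infty=\mathcal O(\eta h)$. So all marginals of $X(y^k)$ and $X(\lambda^k)$ are $\mathcal O(\delta+1/n)$, as are the entries of $b$.

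The iterates and minimizers therefore lie in the convex set $\{\lambda:AX(\lambda)\le\frac12\mathbf 1\}$. On this set,
$$\nabla^2\varphi(\lambda)\preceq\tfrac2\eta\operatorname{diag}(AX(\lambda))\preceq LI .\qquad∎$$

### A.4 Proof of Theorem 4.2

Notation in this subsection is independent of Section 3. Indices in $\mathbb C^3$ are taken modulo $3$. For a small real $\tau$, let $\omega=\frac12+\mathrm i\tau$, and define a Hermitian matrix $B$ by
$$Be_j=e_j-\omega e_{j+1}-\bar\omega e_{j+2}.$$
It satisfies $B\mathbf 1=0$, and its other eigenvalues are $\frac32\pm\sqrt3\tau>0$.

We first study a reference sequence in which the coordinates are visited cyclically:
$$\hat g^0=\tfrac13\mathbf 1,\qquad \hat s_k=\hat g^k_k,\qquad \hat g^{k+1}=(1-\theta_{k+1})(\hat g^k-\gamma\hat s_kBe_k)+\tfrac13\theta_{k+1}\mathbf 1. \tag{13}$$

**Lemma A.1.** *For all sufficiently small $\tau\ne0$, the following hold.*

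*(a) There is $c>0$ such that $|\hat g_k^k|\ge|\hat g_j^k|+c$ for $k\ge2$ and $j\not\equiv k$. Also $|\hat g^1_1|=|\hat g^1_2|\ge|\hat g^1_0|+c$.*

*(b) The sequence $\hat s_k$ converges to $\hat s=1/(3-\gamma-\gamma\omega)\notin\mathbb R$.*

*(c) Suppose that vectors with entry sum $1$ satisfy (13) up to an error $\epsilon$, both initially and in each step. Then they stay within $\mathcal O(\epsilon)$ of $\hat g^k$, uniformly in $k$.*

*Proof.* Use the coordinates $p=\hat g^k_k-\hat g^k_{k+1}$ and $q=\hat g^k_{k+1}-\hat g^k_{k+2}$. Then $\hat s_k=s:=(1+2p+q)/3$. A step of (13) applies the affine map
$$(p,q)\mapsto\big(q+2\mathrm i\tau\gamma s,\ -p-q+\gamma(\tfrac32-\mathrm i\tau)s\big)$$
and then multiplies by $1-\theta_{k+1}\in[\frac13,1]$.

For $\tau=0$, the linear part has characteristic polynomial $z^2+(1-\frac\gamma2)z+1-\gamma$, whose roots lie in the open unit disc. So the map is a contraction in a fixed norm, uniformly for small $\tau$. This proves (c). It also gives convergence to the fixed point, whose entries in cyclic order are $\hat s(1,1-\gamma\omega,1-\gamma)$. This proves (b).

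By (c), it suffices to prove the inequalities in (a) for $\tau=0$. In that case all entries of $\hat g^k$ are nonnegative. The map is $(p,q)\mapsto(q,\frac\gamma2-\Lambda)$, where $\Lambda=(1-\gamma)p+(1-\frac\gamma2)q$. The value of $\Lambda$ at the image is
$$\tfrac\gamma2(1-\tfrac\gamma2)-(1-\tfrac\gamma2)(1-\gamma)p-\tfrac{\gamma^2}4q .$$
By induction, $p,q\ge0$ and $\Lambda\le\frac\gamma2(1-\frac\gamma2)$ at every step. Hence $q\ge\gamma^2/12$ for $k\ge1$, and $p\ge\gamma^2/36$ for $k\ge2$. Finally, $\hat g^1_1$ and $\hat g^1_2$ are complex conjugates for every $\tau$. ∎

Fix $\tau$ so that the lemma holds for both $\pm\tau$, and put $\Delta=\sqrt{3\gamma}\,N^{-2}$. Constants below may depend on $\gamma$ and $\tau$, but not on $N$ or $k$.

**Lemma A.2.** *There are $K,c,\epsilon_0>0$ such that the following holds for large $N$. Let $\xi_0\ne0$ and $w_0=0$. Suppose that for all $j<k$,*
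$$w_{j+1}=m_jw_j-\Delta Na_js_j,\qquad \xi_{j+1}=\xi_j+\Delta w_{j+1}-N\Delta^2s_j, \tag{14}$$
*where $|s_j-\hat s_j\xi_j|\le\epsilon_0|\xi_j|$. Then*
$$|w_k|\le K|\xi_k|,\qquad |\xi_j|\le Ke^{-c\Delta(k-j)}|\xi_k|\quad\text{for } j\le k .$$

*Proof.* Normalize $\xi_0=1$, and continue the sequence beyond $k$ with $s_j=\hat s_j\xi_j$. Consider a bounded interval of times $t=j\Delta\le T$. There,
$$\sum_j\Delta|Na_j-1|=\mathcal O(N\Delta\log N)\to0 .$$
So $\xi$ and $w$ are bounded, by Gronwall's inequality. The product of the $m_j$ between times $u$ and $t$ lies in $[0,1]$ and tends to $(u/t)^3$. Hence, as $N\to\infty$ and $\epsilon_0\to0$, the sequences converge uniformly to the unique solution of
$$\xi(0)=1,\qquad \dot\xi=w,\qquad w(t)=-\hat s\,t^{-3}\int_0^tu^3\xi(u)\,du .$$

This solution is $\xi(t)=2J_1(t\sqrt{\hat s})/(t\sqrt{\hat s})$. All zeros of the Bessel function $J_1$ are real (Watson, 1944, §15.25), so $\xi$ never vanishes. The large-argument expansion of $J_1$ and $J_2$ (Watson, 1944, §7.21) gives $w/\xi\to\varrho$, where $\varrho^2=-\hat s$ and $\operatorname{Re}\varrho>0$.

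Let $\mathcal D$ be the closed disc with center $\varrho$ and radius $\frac12\operatorname{Re}\varrho$. Choose $T$ large, then $\epsilon_0$ small, then $N$ large. Up to time $T$, $|\xi_j|$ is bounded above and away from zero, and $w_j$ is bounded. At time $T$, the ratio $\chi_j=w_j/\xi_j$ lies in $\mathcal D$. From then on, while $\chi_j\in\mathcal D$,
$$\chi_{j+1}-\varrho=(\chi_j-\varrho)\big(1-\Delta(\chi_j+\varrho)\big)+\Delta\big(\mathcal O(1/T+\epsilon_0)+o(1)\big).$$
The multiplier has modulus at most $1-\Delta\operatorname{Re}\varrho$, so $\chi_j$ stays in $\mathcal D$. Therefore
$$|\xi_{j+1}/\xi_j|=|1+\Delta\chi_j+o(\Delta)|\ge e^{c\Delta}$$
after time $T$, and both claims follow. ∎

**The quadratic.** Split $y\in\mathbb R^N$ into three blocks $(y_{jp})_{p}$, with $0\le p<N/3$. Put
$$u_p=e^{3\pi\mathrm ip/N},\qquad \Psi(y)_j=\sum_py_{jp}u_p,\qquad \mu=N^{-3},\qquad \nu=N^{-5},$$
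$$\Sigma=(1-\mu-\nu)B+\mu\mathbf 1\mathbf 1^\top,\qquad f(y)=\tfrac12\Psi(y)^*\Sigma\Psi(y)+\tfrac\nu2\|y\|_2^2 .$$
This function is strongly convex, and its Hessian has unit diagonal. With $g(y)=\Sigma\Psi(y)$, its partial derivatives are
$$\partial_{jp}f(y)=\operatorname{Re}\big(\bar u_p\,g_j(y)\big)+\nu y_{jp}. \tag{15}$$

Start at any $y^0$ with $\|y^0\|_2<N^3$ and $\|g(y^0)-\frac13\mathbf 1\|_2<1/N$. These conditions define an open set. It contains the point with $y_{j0}=N^3/9$ for each $j$ and all other entries zero.

Write $g^k=g(y^k)$ and $\Psi(G^k)=s_ke_{j_k}$, so that $j_k$ is the selected block. Since $\mathbf 1^\top\Sigma=3\mu\mathbf 1^\top$ and $3\gamma\mu=N\Delta^2$, equation (3) shows that
$$\xi_k=\mathbf 1^\top g^k,\qquad w_k=\mathbf 1^\top g(v^k)/\Delta$$
satisfy (14).

**A bound on the momentum sequence.** Set $q^{k+1}=\theta_kz^{k+1}-\lambda^{k+1}/N$ and $\rho_k=(1-\frac1N)\sqrt{1-\theta_k}$. Eliminating $G^k$ from (2) gives $q^1=(1-\frac1N)z^0$ and, for $k\ge1$,
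$$q^{k+1}=\rho_kq^k+(\rho_k-1+\theta_k)\lambda^k/N .$$
Here $|\rho_k-1+\theta_k|\le1-\rho_k$, because $1-\rho_k\ge\theta_k/2$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Applying the linear map $\Pi g$ and using induction, we get
$$\theta_k\|\Pi g(z^{k+1})\|_2\le\|\Pi g(z^0)\|_2+\frac2N\max_{j\le k+1}\|\Pi g(\lambda^j)\|_2 . \tag{16}$$

**The greedy order is cyclic.** We show by induction that, after relabelling the blocks, every $k$ satisfies
$$j_k\equiv k,\qquad \|g^k-\xi_k\hat g^k\|_2\le\epsilon_0|\xi_k|,\qquad |s_k-\hat s_k\xi_k|\le\epsilon_0|\xi_k| . \tag{17}$$

Suppose that (17) holds for all indices below $k$. Then Lemma A.2 applies up to $k$. By (3), for $i\le k$,
$$\|y^i\|_2\le\|y^0\|_2+\sum_{j<i}(i-j+1)|s_j|=\mathcal O(N^4)\,|\xi_i| .$$
So the last term of (15) is $\mathcal O(|\xi_i|/N)$ at $y^i$. The directions $\pm u_p$ have angular spacing $3\pi/N$. Therefore, whenever $\|g^i\|_2=\mathcal O(|\xi_i|)$, the greedy rule gives
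$$|g^i_{j_i}|\ge\max_j|g_j^i|-\mathcal O(|\xi_i|/N),\qquad s_i=g^i_{j_i}+\mathcal O(N^{-1/2}|\xi_i|). \tag{18}$$

For $i<k$, iteration (2) gives
$$\Pi g^{i+1}=(1-\theta_{i+1})\big(\Pi g^i-\gamma(1-\mu-\nu)s_iBe_i\big)+\theta_{i+1}\Pi g(z^{i+1}).$$
By (16) and Lemma A.2, the last term is $\mathcal O(|\xi_i|/N)$, and $\xi_{i+1}/\xi_i=1+\mathcal O(\Delta)$. Together with (18), this shows that the vectors $g^i/\xi_i$, $i\le k$, satisfy (13) up to errors $\mathcal O(N^{-1/2})$. By Lemma A.1(c),
$$g^k/\xi_k=\hat g^k+\mathcal O(N^{-1/2}).$$
In particular, (18) holds at $i=k$.

For $k\ge2$ and large $N$, Lemma A.1(a) forces $j_k\equiv k$. For $k=0$, a cyclic relabelling makes $j_0=0$. For $k=1$, the lemma forces $j_1\in\{1,2\}$. Exchanging these two labels only replaces $\tau$ by $-\tau$, so we may assume $j_1=1$. In every case, (17) follows for large $N$.

**Conclusion.** Lemma A.2 now gives $|\xi_k|\ge K^{-1}e^{c\Delta k}|\xi_0|$ for all $k$. Moreover, $\mathbf 1^\top g(\lambda^{k+1})=\xi_k-N\Delta^2s_k$ has modulus at least $|\xi_k|/2$. This is a fixed linear function of $\lambda^{k+1}$, so $\|\lambda^k\|_2$ grows exponentially. Since $f(\lambda^k)-f^*\ge\frac\nu2\|\lambda^k\|_2^2$, so does the objective gap. ∎
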